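\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\tU}{\widetilde{U}}
\newcommand{\ee}{\mathbf{e}}

\title{Exact realization of finitely many analytic boundary measurements for elliptic PDEs in dimension three and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted sparsity regularization for source identification is usually analyzed for an arbitrary forward matrix. We ask which forward operators an elliptic PDE can actually produce, and which finite sets of voltage and current measurements come from a conductivity. We give necessary and sufficient conditions for both, for real-analytic data on a bounded domain in $\RR^n$, $n\geq3$, with connected analytic boundary. In the presence of absorption, the voltages of nonnegative interior sources, with disjoint supports that do not disconnect the domain, are constrained only by linear independence and the maximum principle. Finitely many voltage-current pairs come from a conductivity if and only if they come from a strictly positive network of wires between boundary points. In both cases the data are matched exactly, on the whole boundary, by a smooth isotropic conductivity. The conditions are also sufficient for an open dense set of the smooth data which satisfy them.
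\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification:} 35R30, 35J25, 35B27.\\

\noindent{\bf Keywords:} Inverse source problems, Calder\'on problem, range characterization, sparsity regularization.

\section{Introduction}
Consider $m$ experiments performed on a conducting body $\Omega\subset\RR^n$:
\begin{equation}\label{eq:pde}
\begin{split}
-\nabla\cdot\sigma\nabla u_i+\epsilon u_i&=\phi_i\quad\mbox{in }\Omega,\\
\nu\cdot\sigma\nabla u_i=g_i,\quad u_i&=d_i\quad\mbox{on }\partial\Omega,
\end{split}
\qquad i=1,\ldots,m.
\end{equation}
Here $\sigma$ is the conductivity, $\epsilon\geq0$ is a constant, $\nu$ is the outer unit normal, and $\phi_i$, $g_i$ and $d_i$ are the source, the current and the voltage. We want to know for which data there is a $\sigma$ such that \eqref{eq:pde} has a solution. Two cases are of particular interest.
\begin{itemize}
\item {\bf Problem I:} Let $\epsilon>0$ and $g_i=0$, and fix the sources. Which forward operators $\phi_i\mapsto d_i$ occur?
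\item {\bf Problem II:} Let $\epsilon=0$ and $\phi_i=0$. Which pairs $(d_i,g_i)_{i\leq m}$ occur?
\end{itemize}

Problem I is suggested by the work of Elvetun and Nielsen \cite{EN}, who study this model with $\sigma=1$. They prove that weighted $\ell^1$-minimization recovers a single source whenever no two columns of the forward matrix are parallel, and they leave the case of several sources open. Their analysis, like the later one in \cite{EN2,ENS}, treats a general matrix. To decide whether ellipticity could give more, one has to know which matrices it allows.

Problem II is the range problem for Calder\'on's inverse problem \cite{Cal} with finitely many measurements. Much is known about uniqueness, both for complete data \cite{SU} and for finite dimensional unknowns \cite{AS}, but much less about existence. The response matrices of circular planar networks were characterized in \cite{CIM}, and corresponding sign conditions hold for planar domains \cite{IM}. See \cite{CMMS} for an approach through the Born approximation.

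We solve both problems for $n\geq3$, when $\partial\Omega$ is connected and analytic and the data are analytic. In Problem I we assume that the sources are bounded and nonnegative, with disjoint interior supports which do not disconnect $\Omega$. A smooth scalar conductivity then exists if and only if
\begin{equation}\label{eq:admI}
d_1,\ldots,d_m\mbox{ are linearly independent},\qquad d_i>0,\qquad\epsilon\sum_i\frac{d_i}{\|\phi_i\|_\infty}<1 .
\end{equation}
In Problem II, with voltages that are independent modulo constants, it exists if and only if there is one continuous symmetric function $\kappa>0$ such that
\begin{equation}\label{eq:admII}
g_i(x)=\int_{\partial\Omega}\kappa(x,y)\,(d_i(x)-d_i(y))\,dy,\qquad i=1,\ldots,m.
\end{equation}
The nonlinear existence question is thus equivalent to a linear feasibility problem. For $C^\infty$ data the conditions remain necessary. They are then sufficient generically, but not always.

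The closest earlier results concern approximation. Kohn and Vogelius \cite{KV} showed that isotropic conductivities can approximate the data of anisotropic ones. Camar-Eddine and Seppecher \cite{CS} proved that, in three dimensions, isotropic conduction energies approximate general nonlocal Dirichlet forms. Such approximations need not converge to a smooth isotropic conductivity, and they leave an error in an infinite dimensional space. Our contribution is to remove this error. We are not aware of an earlier exact characterization for $n\geq3$, even for $m=1$.

Several ideas are borrowed. Appendix \ref{app:wires} proves a simple variant of the result in \cite{CS}. The duality in Theorem \ref{thm:dual} is a continuum version of the one for cable webs under tension \cite{BMMS}. Tuning finitely many network parameters goes back to Colin de Verdi\`ere \cite{CdV}. Linearizing at a generic state is the principle behind Gromov's treatment of underdetermined systems \cite[Section 2.3.8]{Gro} and Coron's return method \cite{Cor}.

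Section \ref{sec:prelim} introduces networks, and Section \ref{sec:motivation} explains the main difficulty. The characterization, Theorem \ref{thm:main}, is proved in Section \ref{sec:analysis}. Section \ref{sec:examples} contains examples, including the consequences for weighted sparsity regularization.

\section{Preliminaries}\label{sec:prelim}
We collect the experiments in $\RR^m$-valued functions $u,\phi,d,g$, on which scalar operators act componentwise. A smooth conductivity belongs to $C^\infty(\overline\Omega)$ and is positive, or symmetric positive definite if it is a matrix. We write
\[
\varrho(x)=\operatorname{dist}(x,\partial\Omega),\qquad S_s=\{x\in\overline\Omega:\varrho(x)=s\},\qquad\nu=-\nabla\varrho .
\]

Let $X$ be a compact metric space with a finite measure. A {\em kernel} is a continuous symmetric real function $\kappa$ on $X\times X$. For $u\in C(X;\RR^m)$, put
\[
\LL_\kappa u(x)=\int_X\kappa(x,y)(u(x)-u(y))\,dy,\qquad E_u\psi=(u(x)-u(y))\cdot(\psi(x)-\psi(y)).
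\]
Then
\begin{equation}\label{eq:green}
\int\LL_\kappa u\cdot\psi=\frac12\iint\kappa\,E_u\psi .
\end{equation}
A field $Ru+c$, with $R$ a skew-symmetric matrix and $c\in\RR^m$, is called {\em rigid}. A field $F$ is {\em balanced} if it is orthogonal to all rigid fields, that is, if $\int F=0$ and $\int Fu^T$ is symmetric. These conditions express conservation of charge and reciprocity. By \eqref{eq:green}, $\LL_\kappa u$ is balanced.

\begin{lemma}\label{lem:rigid}
Let $1,u_1,\ldots,u_m$ be linearly independent in $L^2(X)$.
\begin{itemize}
\item[(a)] Every balanced $F\in C(X;\RR^m)$ equals $\LL_\kappa u$ for a kernel with $\|\kappa\|_\infty\leq C\|F\|_\infty$. The constant stays bounded under small uniform changes of $u$ and of the density of the measure.
\item[(b)] If $\psi\in L^1$ and $E_u\psi=0$ almost everywhere, then $\psi$ is rigid.
\end{itemize}
\end{lemma}
\begin{proof}
Normalize the measure, subtract the mean of $u$, and apply one linear map to both $u$ and $F$, so that $\int1=1$, $\int u=0$ and $\int uu^T=I$. With $A=\int Fu^T=A^T$, let
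\[
\kappa(x,y)=u(x)^TAu(y)-F(x)\cdot u(y)-F(y)\cdot u(x).
\]
Then $\int\kappa(x,y)\,dy=0$ and $\int\kappa(x,y)u(y)\,dy=-F(x)$, which proves (a). In (b), $\psi$ is orthogonal to every continuous balanced field, by (a) and \eqref{eq:green}. Hence it is rigid.
\end{proof}

\section{Motivation}\label{sec:motivation}
Formula \eqref{eq:admII} describes an insulator in which each pair of boundary points is joined by a wire. For $n\geq3$, wires can pass each other, so this medium is easy to approximate. One would then like to remove the remaining error with the implicit function theorem.

A change $b$ of the conductivity changes the current, tested against a solution $h=(h_1,\ldots,h_m)$ of the homogeneous equation, to first order by
\[
\int_\Omega b\,\nabla u:\nabla h,\qquad\mbox{where }\nabla u:\nabla h=\sum_i\nabla u_i\cdot\nabla h_i .
\]
The single function $\nabla u:\nabla h$ must therefore control all $m$ components of $h$, and this can fail badly. If $\sigma=1$, $\epsilon=0$ and $u=(x_1,x_2)$, it vanishes for $h=(\partial_2H,-\partial_1H)$ with any harmonic $H$.

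We will show that this degeneracy disappears when the prescribed data are first continued through a thin layer with a generic analytic conductivity. Then $\nabla u:\nabla h$ controls $h$ up to finitely many dimensions, which can be handled by adjusting the wires. The estimate loses derivatives. We compensate for this by placing each correction in a new shell, just outside the previous one, where interior regularity is available.

\section{Analysis}\label{sec:analysis}
\begin{assumption}\label{ass}
$\Omega\subset\RR^n$, $n\geq3$, is a bounded domain with connected real-analytic boundary. In Problem I, the $\phi_i\in L^\infty(\Omega)$ are nonnegative and nonzero, and their supports are disjoint compact subsets of $\Omega$ whose union has connected complement in $\Omega$. In Problem II, $1,d_1,\ldots,d_m$ are linearly independent.
\end{assumption}

This assumption is in force throughout the section. Smooth data are called {\em admissible} if they satisfy \eqref{eq:admI} in Problem I, or \eqref{eq:admII} with a kernel $\kappa>0$ in Problem II. Admissibility is an open condition in Problem I. By Lemma \ref{lem:rigid}(a), it is open among balanced data in Problem II.

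\subsection{Necessary conditions}
\begin{theorem}\label{thm:nec}
Smooth data generated by a smooth scalar or matrix conductivity are admissible.
\end{theorem}
\begin{proof}
{\em Problem I.} The functions $u_i$ and $1-\epsilon\sum u_i/\|\phi_i\|_\infty$ solve homogeneous Neumann problems with nonnegative nonzero sources. They are positive on $\overline\Omega$ by the strong maximum principle and Hopf's lemma.

If $\sum c_id_i=0$, then $w=\sum c_iu_i$ vanishes off the supports of the sources, by unique continuation. Let $\chi\in C_c^\infty(\Omega)$ equal $1$ near the support of $\phi_i$ and $0$ near the other supports. Then $\chi w$ solves the Neumann problem with source $c_i\phi_i$, so $\chi w=c_iu_i$. Evaluating on $\partial\Omega$ gives $c_i=0$.

{\em Problem II.} The Dirichlet-to-Neumann map $\Lambda$ is a self-adjoint elliptic pseudodifferential operator of order one with positive principal symbol. There is $c>0$ such that
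\[
-\Lambda\psi(x)\geq c\int_{\partial\Omega}\psi\qquad\mbox{if }\psi\geq0\mbox{ is smooth and }\psi(x)=0 .
\]
Indeed, by the positivity of the Poisson kernel, the solution dominates a multiple of $\int\psi$ on a fixed interior surface, and Hopf's barrier then applies.

Hence $\Lambda'=\Lambda-\LL_c$, with the constant kernel $c$, satisfies $\Lambda'\psi\leq0$ at every minimum point of $\psi$. It follows that $e^{-s\Lambda'}$ has a smooth symmetric kernel $k_s\geq0$ of unit mass. Thus
\[
g-\LL_{c+k_s/s}\,d=\Lambda'd-(d-e^{-s\Lambda'}d)/s\to0
\]
uniformly as $s\to0$. The left side is balanced. For small $s$, Lemma \ref{lem:rigid}(a) represents it by a kernel of size less than $c$, which gives \eqref{eq:admII}.
\end{proof}

Condition \eqref{eq:admII} can also be written in terms of the data alone.

\begin{theorem}\label{thm:dual}
Smooth data for Problem II are admissible if and only if
\begin{itemize}
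\item[(a)] $\int g\cdot\psi\geq0$ for all $\psi\in L^1(\partial\Omega;\RR^m)$ with $E_d\psi\geq0$ almost everywhere, with equality only for rigid $\psi$, and
\item[(b)] $\theta\cdot g(x)>0$ whenever $\theta\in\RR^m\setminus\{0\}$ and $\theta\cdot d$ has a global maximum at $x$.
\end{itemize}
\end{theorem}
\begin{proof}
Necessity follows from \eqref{eq:admII}, \eqref{eq:green} and Lemma \ref{lem:rigid}(b).

Conversely, (a) implies that $g$ is balanced. The fields $\LL_\kappa d$, $\kappa>0$, form an open convex cone in the space of continuous balanced fields. If $g$ is outside this cone, there is a vector measure $\mu$ with
\[
\int g\cdot d\mu\leq0<\int\LL_\kappa d\cdot d\mu\qquad\mbox{for all kernels }\kappa>0 .
\]
The symmetric measure $(d(x)-d(y))\cdot(d\mu(x)\,dy-dx\,d\mu(y))$ is then nonnegative. Write $\mu=\psi\,dx+\theta\,\mu_s$, with $\mu_s\geq0$ singular and $|\theta|=1$. This splits the product measure into three mutually singular parts, each of which is nonnegative. Hence $E_d\psi\geq0$, and $\theta(x)\cdot d$ is maximal at $x$ for $\mu_s$-almost every $x$. By (a) and (b), $\mu_s=0$ and $\psi$ is rigid. But then $\int\LL_\kappa d\cdot d\mu=0$, a contradiction.
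\end{proof}

\subsection{A model with wires}
Fix analytic admissible data for either problem. For an entire function $\beta$, real on $\RR^n$, put
\[
\sigma_0=e^\beta,\qquad L_0=-\nabla\cdot\sigma_0\nabla+\epsilon .
\]
If $\beta$ is small on a fixed complex neighbourhood of $\partial\Omega$, the Cauchy--Kovalevskaya theorem gives an analytic solution $U=U^\beta$ of
\[
L_0U=0\mbox{ for }\varrho\leq t_0,\qquad U=d,\quad\sigma_0\partial_\nu U=g\mbox{ on }\partial\Omega,
\]
with $t_0$ independent of $\beta$. We call $U$ {\em nondegenerate} on $S_s$ if, for some $J$,
\begin{equation}\label{eq:nondeg}
\operatorname{rank}\big[(\zeta\cdot\nabla)^jU_i(x)\big]_{1\leq j\leq J,\,1\leq i\leq m}=m\qquad\mbox{for all }x\in S_s,\ \zeta\in\CC^n\setminus\{0\}.
\end{equation}
The following lemma is proved in Appendix \ref{app:generic}.

\begin{lemma}\label{lem:generic}
(a) For every sufficiently small $t>0$, there are arbitrarily small $\beta$ such that $U^\beta$ is nondegenerate on $S_t$.

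(b) After an analytic change of $d$, arbitrarily small in $C^\infty$ and preserving admissibility, $U^0$ is nondegenerate on $S_0=\partial\Omega$.
\end{lemma}

We now attach a network to $S_{4t}$. In Problem II, let $X=S_{4t}$ with surface measure.

In Problem I, choose balls $B_0,\ldots,B_m$ with disjoint closures in $\Omega$, and let $P_a\in\RR^m$ be the mean of $\phi/\epsilon$ on $B_a$. Take $B_0$ outside the supports of the sources. Take $B_i$ small and centred at a Lebesgue point where $\phi_i$ is close to $\|\phi_i\|_\infty$. By \eqref{eq:admI}, the $P_a$ are then the vertices of a simplex which contains $d(\partial\Omega)$ in its interior. Let $X$ consist of $S_{4t}$ and $m+1$ isolated points $a=0,\ldots,m$ of unit mass. Terms involving these points are omitted in Problem II.

\begin{lemma}\label{lem:model}
If $t$ and $\beta$ are small, there are a kernel $\kappa>0$ on $X$ and an extension $u$ of $U|_{S_{4t}}$ to $X$, with $1,u_1,\ldots,u_m$ linearly independent, such that
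\begin{equation}\label{eq:model}
\LL_\kappa u=\sigma_0\partial_\nu U\mbox{ on }S_{4t},\qquad\LL_\kappa u(a)=\epsilon|B_a|\,(P_a-u(a)).
\end{equation}
\end{lemma}
\begin{proof}
In Problem II, the Cauchy data of $U$ on $S_{4t}$ are balanced, by Green's formula, and uniformly close to $(d,g)$. Transport the kernel in \eqref{eq:admII} along the normals and correct it by Lemma \ref{lem:rigid}(a).

In Problem I, let the values $u(a)$ range over fixed small closed balls around the $P_a$. On $S_{4t}$ we have $U=d+O(t)$, and $F=\sigma_0\partial_\nu U-\LL_tu=O(t)$, where $\LL_t$ has the constant kernel $t$. The barycentric coordinates $b_a(x)$ of $U(x)-F(x)/\sqrt t$ with respect to the $u(a)$ are therefore positive. Put $\kappa(x,a)=\kappa(a,x)=t+\sqrt t\,b_a(x)$, and $\kappa=t$ on all other pairs. Then the first equation in \eqref{eq:model} holds. The second has the form $u(a)=P_a+O(\sqrt t)$, with a right side continuous in the unknowns, so Brouwer's theorem gives a solution.
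\end{proof}

Let $D=\{\varrho>3t\}$ and $\Gamma=S_{3t}$, with $t$ so small that the balls and the sources lie in $\{\varrho>5t\}$. For a conductivity on $D$, the minimum of
\[
\int_D\Big(\frac\sigma2|\nabla w|^2+\frac\epsilon2|w|^2-\phi\cdot w\Big)\qquad\mbox{subject to }w|_\Gamma=v
\]
equals $\frac12\langle\Lambda v,v\rangle-\langle\ell,v\rangle$ plus a constant. Here $\Lambda:H^{1/2}(\Gamma)\to H^{-1/2}(\Gamma)$ is symmetric and nonnegative, and $\Lambda v-\ell$ is the current of the minimizer. We call $(\Lambda,\ell)$ the {\em response}. In Problem II, $\ell=0$ and $\Lambda1=0$.

Choose kernels $\chi_1,\chi_2,\ldots$ with $|\chi_j|\leq1$ and dense span. For $p\in\RR^{m_0}$, $\|p\|_1\leq1/4$, put $\kappa_p=\kappa(1+\sum p_j\chi_j)$. The number $m_0$ is fixed later. Let $(\Lambda^*_p,\ell^*_p)$ be the response defined in the same way by the energy
\begin{equation}\label{eq:energy}
\begin{split}
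\frac12\int_{3t<\varrho<4t}(\sigma_0|\nabla w|^2+\epsilon|w|^2)&+\frac14\iint_{X\times X}\kappa_p|w(x)-w(y)|^2\\
&+\frac\epsilon2\sum_a|B_a|\,|w(a)-P_a|^2 .
\end{split}
\end{equation}
Lemma \ref{lem:model} says that this model matches the data exactly:
\begin{equation}\label{eq:match}
\Lambda_0^*U-\ell_0^*=\sigma_0\partial_\nu U\quad\mbox{on }\Gamma .
\end{equation}
The next lemma is proved in Appendix \ref{app:wires}.

\begin{lemma}\label{lem:wires}
For each $m_0$ there are families, indexed by $p$, of smooth scalar conductivities on $\overline D$ which equal $\sigma_0$ near $\Gamma$, and whose responses $p\mapsto(\Lambda_p,\ell_p)$ are arbitrarily close to $p\mapsto(\Lambda_p^*,\ell_p^*)$. Closeness is meant in $C^2$ with respect to $p$, with values in the operator norm. The maxima of these conductivities can be made arbitrarily large.
\end{lemma}

\subsection{Analysis of the linearized problem}
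Assume now that $U$ is nondegenerate on $S_{s_*}$, where $s_*=t$ or $s_*=0$. To include smooth data later, we allow a smooth function $\tU$ close to $U$, and we set
\[
q(h)=\nabla\tU:\nabla h .
\]
For analytic data we will simply take $\tU=U$.

\begin{lemma}\label{lem:point}
There are $N\geq3$, $\delta_0\in(0,t/8)$ and $C$ with the following property. If $\tU$ is close enough to $U$ in $C^{2N+2}$, $s_*<\varrho(x)\leq s_*+4\delta_0$, and $L_0h=0$ near $x$, then
\[
|D^Nh(x)|\leq C\sum_{i<N}|D^ih(x)|+C\sum_{i\leq2N}|D^iq(h)(x)| .
\]
\end{lemma}
\begin{proof}
The operator $P=-\sigma_0^{-1}L_0$ has principal part $\Delta$. Let $Q_1h=q(h)$ and $Q_{j+1}=PQ_j-Q_jP$. Since $Ph=0$, we have $Q_jh=P^{j-1}q(h)$. Commuting with $P$ raises the order by one and applies $2\zeta\cdot\nabla_x$ to the principal symbol. Thus $Q_j$ has order $j$, and its symbol is the row $2^{j-1}((\zeta\cdot\nabla)^j\tU_i)_i$.

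First let $\tU=U$ and $x\in S_{s_*}$. By \eqref{eq:nondeg} and the Nullstellensatz, the ideal generated by the $m\times m$ minors of the first $J$ rows contains all monomials of some degree $N\geq\max(J,3)$. By Cramer's rule, each $\zeta^\alpha\ee_i^T$, $|\alpha|=N$, is a polynomial combination of these rows. The coefficient of row $j$ can be taken homogeneous of degree $N-j$. In other words, the terms of order $N$ in
\[
\partial^\gamma Q_jh=\partial^\gamma P^{j-1}q(h),\qquad j\leq J,\quad|\gamma|=N-j,
\]
form an injective linear function of $D^Nh(x)$. Injectivity persists for larger $N$ and under small changes of $x$ and $\tU$. The compactness of $S_{s_*}$ completes the proof.
\end{proof}

Let $G_s=\{s<\varrho<3t\}$, and let $V_s$ be the space of functions in $H^1(G_s)^m$ which vanish on $S_s$. Given $\tU$ and a family from Lemma \ref{lem:wires}, a {\em state} consists of a depth $s\in(s_*,s_*+4\delta_0]$, a parameter $p$, a smooth function $\sigma$ on $\overline{G_0}$, and $W\in H^1(G_0)^m$, such that
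\[
\sigma=\sigma_0\quad\mbox{and}\quad W=\tU\qquad\mbox{for }\varrho\leq s .
\]
The state is {\em $\eta$-close} if $\|\tU-U\|_{C^{2N+2}}$, $\|\sigma-\sigma_0\|_{C^N}$, $\|W-U\|_{H^1}$, $\|p\|_1$ and the error in Lemma \ref{lem:wires} are all at most $\eta$.

For $\delta>0$ with $s'=s-2\delta>s_*$, put $s''=s-\delta$ and define
\begin{gather*}
\mathfrak a(v,w)=\int_{G_{s'}}(\sigma\nabla v:\nabla w+\epsilon\,v\cdot w)+\langle\Lambda_pv,w\rangle,\\
\HH=\{h\in H^1(G_{s'})^m:\ \mathfrak a(h,v)=0\mbox{ for all }v\in V_{s'}\},\\
\Pi_jh=\langle\partial_{p_j}\Lambda_pW-\partial_{p_j}\ell_p,h\rangle,\qquad[q]=\max_{S_{s''}}\sum_{i\leq2N}|D^iq| .
\end{gather*}
The form $\mathfrak a$ is uniformly bounded, and uniformly coercive on $V_{s'}$.

In Problem II, let $\Theta$ be the $L^2(\Gamma)$-projection onto the fields $RU+c$. We take $t$ so small that $1,U_1,\ldots,U_m$ are independent on $\Gamma$. In Problem I, let $\Theta=0$.

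\begin{lemma}\label{lem:obs}
There are $m_0$, $\eta>0$ and $C$, independent of $s$ and $\delta$, such that for every $\eta$-close state and every $z\in\HH$,
\[
\|z\|_{H^1(G_{s''})}\leq C\big([q(z)]+|\Pi z|+\|\Theta z\|\big).
\]
\end{lemma}
\begin{proof}
Let $G'=\{s''\leq\varrho\leq2t\}$. The Schauder estimates for the Dirichlet problem \cite{GT}, followed by Lemma \ref{lem:point}, give
\begin{align*}
\|z\|_{C^{N-1,1/2}(G')}&\leq C\big(\|z\|_{C^N(S_{s''})}+\|z\|_{L^2(G_{s''})}\big)\\
&\leq C\big([q(z)]+\|z\|_{C^{N-1}(G')}+\|z\|_{L^2(G_{s''})}\big).
\end{align*}
The middle term is absorbed by interpolation. The trace on $S_{s''}$ controls the energy, so
\begin{equation}\label{eq:garding}
\|z\|_{H^1(G_{s''})}\leq C_1\big([q(z)]+\|z\|_{L^2(G_{s''})}\big),
\end{equation}
with $C_1$ independent of $m_0$.

To remove the last term, consider {\em model solutions} $z$ on $G_{s''}$, defined like the elements of $\HH$ but with $\sigma_0$ and $\Lambda_0^*$. They extend to $\{3t\leq\varrho\leq4t\}$ and to $X$ as solutions of the homogeneous equations for \eqref{eq:energy}. Let $\Pi_j^*$ be defined by the model response at $p=0$ and $W=U$. Differentiating the weak form with respect to $p_j$ gives
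\[
\Pi_j^*z=\frac12\iint\kappa\chi_j\,E_uz .
\]

Suppose that $\Theta z=0$ and $\Pi_j^*z=0$ for all $j\geq1$. By Lemma \ref{lem:rigid}(b), $z=Ru+c$ on $X$. In Problem I, the equation $\LL_\kappa z(a)=-\epsilon|B_a|z(a)$ and \eqref{eq:model} give $RP_a+c=0$ for all $a$, so $R=0$ and $c=0$. In both problems, $z-RU-c$ is now a solution with zero Cauchy data on $S_{4t}$, and hence it vanishes. In Problem II, $\Theta z=0$ then forces $R=0$ and $c=0$. Thus $z=0$.

It follows that, for some $m_0$ and $C$, all model solutions satisfy
\begin{equation}\label{eq:compact}
\|z\|_{L^2(G_{s''})}\leq\frac1{4C_1}\|z\|_{H^1(G_{s''})}+C\sum_{j\leq m_0}|\Pi_j^*z|+C\|\Theta z\| .
\end{equation}
Otherwise there is a sequence with convergent depths, unit $L^2$ norm and bounded $H^1$ norm, on which $\Theta$ and every $\Pi_j^*$ tend to zero. Extend it boundedly to $G_0$. A weak limit is then a nonzero solution of the kind just excluded.

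Finally, $z\in\HH$ differs by $O(\eta)\|z\|_{H^1(G_{s''})}$ from the model solution with the same trace on $S_{s''}$, and $\Pi-\Pi^*=O(\eta)$. For small $\eta$, the lemma follows from \eqref{eq:garding} and \eqref{eq:compact}.
\end{proof}

\subsection{Exact realization}
\begin{proposition}\label{prop:newton}
Let $U$ be nondegenerate on $S_{s_*}$.
\begin{itemize}
\item[(a)] If $s_*=t$, then $(d,g)$ is generated by a smooth scalar conductivity which equals $\sigma_0$ near $\partial\Omega$.
\item[(b)] If $s_*=0$, then all admissible data in a $C^\infty$ neighbourhood of $(d,g)$ are generated by smooth scalar conductivities.
\end{itemize}
\end{proposition}
\begin{proof}
In (a), let $\tU=U$. In (b), solve the Cauchy problem for the perturbed data as a formal power series in $\varrho$, and sum it by Borel's lemma. This gives a smooth $\tU$ with these Cauchy data, such that $L_0\tU$ vanishes to infinite order on $\partial\Omega$. For any fixed $l$, we can make $\|\tU-U\|_{C^{l+2}}$ small by shrinking the neighbourhood and cutting off the higher terms of the series for $\tU-U$ close to the boundary. Put
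\[
\omega(s)=\sup_{\varrho\leq s}|L_0\tU| .
\]
In (a), $\omega=0$. In (b), $\sup_s\omega(s)s^{-l}$ is finite for every $l$, and it can be made small for any one fixed $l$.

The residual of a state is the functional on $H^1(G_s)^m$ given by
\[
r(\psi)=\int_{G_s}(\sigma\nabla W:\nabla\psi+\epsilon W\cdot\psi)+\langle\Lambda_pW-\ell_p,\psi\rangle-\int_{S_s}\sigma_0\partial_\nu\tU\cdot\psi .
\]
Consider an $\eta$-close state for which $e=\|r\|+\omega(s)$ is small. Replacing $s$ by $s'$ changes the residual by $O(\omega(s))$. Below, $M$ is a fixed large exponent and $\|h\|=\|h\|_{H^1(G_{s'})}$.

\medskip\noindent{\em The residual on solutions.} We claim that, for $h\in\HH$,
\begin{equation}\label{eq:claim}
|r(h)|\leq Ce\big([q(h)]+|\Pi h|\big)+C\big(\delta^{-M}e^2+\omega(s)\big)\|h\| .
\end{equation}
In Problem I this follows directly from Lemma \ref{lem:obs}.

In Problem II, let $H\in\HH$ equal $\tU$ on $S_{s'}$. Coercivity gives $\|H-W\|\leq Ce$. Since $H$ is close to $U$ on $\Gamma$, we can choose a skew $R$ and $c$, with $|R|+|c|\leq C\|h\|$, such that $z=h-RH-c$ satisfies $\Theta z=0$. By symmetry, and because $\Lambda_p1=0$ for all $p$,
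\[
q(R\tU+c)=0,\qquad\Pi(RW+c)=0,\qquad r(RW+c)=-\int_{S_s}\sigma_0\partial_\nu\tU\cdot(R\tU+c).
\]
The last integral is $O(\omega(s))\|h\|$, by Green's formula and the balance of the data. Interior estimates for $H-\tU$ in $\{s'<\varrho<s\}$ show that
\[
[q(z)]\leq[q(h)]+C\delta^{-M}\big(e+\omega_1(s)\big)\|h\|,\qquad\omega_1(s)=\|L_0\tU\|_{C^{2N}(\varrho\leq s)} .
\]
We will use $\delta=(s-s_*)/4$. Then $\delta^{-M}\omega_1(s)$ has the same properties as $\omega(s)$, and we include it in $\omega(s)$ from now on, taking the least nondecreasing majorant. Moreover,
\[
|\Pi z|\leq|\Pi h|+Ce\|h\|,\qquad|r(h)|\leq|r(z)|+C(e^2+\omega(s))\|h\| .
\]
Lemma \ref{lem:obs}, applied to $z$, proves \eqref{eq:claim}.

\medskip\noindent{\em One correction.} By \eqref{eq:claim} and the Hahn--Banach theorem, there are $\dot p\in\RR^{m_0}$ and a distribution $T$ of order $2N$ supported on $S_{s''}$, both of norm $O(e)$, such that
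\[
|r(h)+T(q(h))+\dot p\cdot\Pi h|\leq C\big(\delta^{-M}e^2+\omega(s)\big)\|h\|,\qquad h\in\HH .
\]
Let $b$ be a mollification of $T$ at a scale $\vartheta\leq\delta/2$. It is supported in $\{s'<\varrho<s\}$. Interior estimates for $h$ give
\[
\Big|\int b\,q(h)-T(q(h))\Big|\leq Ce\,\vartheta\,\delta^{-M}\|h\|,\qquad\|b\|_{C^l}\leq C_l\,e\,\vartheta^{-M-l}.
\]
Since $W=\tU$ on the support of $b$, the state $(s',p+\dot p,\sigma+b,W)$ has the residual
\[
r_1=r+\int b\,q(\cdot)+\dot p\cdot\Pi+O(e^2+\omega(s)).
\]
Its norm is at most $Ce\vartheta^{-M}$, and its norm on $\HH$ is at most $C(\vartheta\delta^{-M}e+\delta^{-M}e^2+\omega(s))$.

Let $v\in V_{s'}$ solve $\mathfrak a(v,\cdot)=-r_1$ on $V_{s'}$, and replace $W$ by $W+v$. Then $\|v\|\leq Ce\vartheta^{-M}$. The functional $r_1+\mathfrak a(v,\cdot)$ vanishes on $V_{s'}$ and equals $r_1$ on $\HH$. The decomposition $H^1(G_{s'})^m=V_{s'}\oplus\HH$ is uniformly bounded, and the new bilinear form differs from $\mathfrak a$ by $O(e\vartheta^{-M})$. The new state therefore satisfies
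\begin{equation}\label{eq:step}
e'\leq C\big(\vartheta\delta^{-M}e+\vartheta^{-2M}e^2+\omega(s)\big).
\end{equation}

\medskip\noindent{\em Iteration.} Take $\delta_j=2^{-j}\delta_0$, $s_j=s_*+4\delta_j$ and $\vartheta_j=\delta_j^{M+2}$, and start from $p=0$, $\sigma=\sigma_0$ and $W=\tU$. After decreasing $\delta_0$, \eqref{eq:step} becomes
\[
e_{j+1}\leq\tfrac12\delta_je_j+\delta_j^{-M'}e_j^2+C\omega(s_j)
\]
for a fixed $M'$. As long as the states are $\eta$-close and $e_j\leq\frac12\delta_j^{M'+1}$, we get $e_{j+1}\leq\delta_je_j+C\omega(s_j)$. Since $2^l\delta_j\leq1/2$ for large $j$, this implies
\begin{equation}\label{eq:decay}
e_j\leq C_l\Big(e_0+\sup_i\omega(s_i)\delta_i^{-l}\Big)\delta_j^{\,l}\qquad\mbox{for every }l .
\end{equation}
None of the constants depends on the family chosen in Lemma \ref{lem:wires}. By \eqref{eq:match}, we can therefore make the bracket in \eqref{eq:decay} as small as we wish for one large fixed $l$. Both provisos then hold for all $j$, by induction.

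By \eqref{eq:decay} with arbitrary $l$, the corrections $b_j$ are summable in every $C^l$. Also $p_j$ converges, $W_j$ converges in $H^1(G_0)$, and the residuals tend to zero. On $D$, use the conductivity of Lemma \ref{lem:wires} with the limiting parameter, and extend the limit of $W_j$ by the corresponding minimizer. This gives a smooth scalar conductivity on $\overline\Omega$ and a solution of \eqref{eq:pde}.
\end{proof}

\begin{theorem}[Characterization of the data]\label{thm:main}
Let Assumption \ref{ass} hold, and consider Problem I or Problem II. For real-analytic $d$ and $g$, the following are equivalent:
\begin{itemize}
\item[(i)] \eqref{eq:pde} holds for a smooth scalar conductivity.
\item[(ii)] \eqref{eq:pde} holds for a smooth matrix conductivity.
\item[(iii)] The data are admissible.
\end{itemize}
In that case there are infinitely many conductivities as in (i) which are analytic near $\partial\Omega$.

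For $C^\infty$ data, (i) and (ii) imply (iii), and (i) holds on a relatively open and dense subset of the admissible data.
\end{theorem}
\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii) by Theorem \ref{thm:nec}. For analytic data, (iii) implies (i) by Lemma \ref{lem:generic}(a) and Proposition \ref{prop:newton}(a). The conductivity obtained can have an arbitrarily large maximum, so there are infinitely many.

Analytic data are dense among the admissible ones. Indeed, approximate $d$ and $g$ by analytic functions, and in Problem II subtract from the new $g$ its projection onto the rigid fields of the new $d$. The last claim now follows from Lemma \ref{lem:generic}(b) and Proposition \ref{prop:newton}(b).
\end{proof}

\begin{remark}[\bf Smooth data]
Some restriction on smooth data is unavoidable. In Problem II with $m=1$, let $d\neq0$ have mean zero and vanish on an open set, and let $g=d$. These data are admissible, with a constant kernel. By unique continuation, no smooth conductivity generates them.
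\end{remark}

\section{Examples}\label{sec:examples}
\subsection{Example 1: Weighted sparsity regularization}
Let the sources in Problem I be orthonormal. If the state equation is solved exactly, the forward matrix $\mathsf A$ of \cite{EN} satisfies $\mathsf A^T\mathsf A=\int_{\partial\Omega}dd^T$. The truncated method in that paper is built from the projection $\mathsf P_k$ onto the first $k$ right singular vectors, with the weights $w_i=\|\mathsf P_k\ee_i\|_2$.

{\em Wherever the sources are placed, an orthogonal projection $\mathsf P$ of rank $k\geq1$ equals $\mathsf P_k$ for some smooth scalar conductivity if and only if its range contains a vector $\mathbf v$ with positive entries.}

Necessity follows from the Perron--Frobenius theorem. For sufficiency, take analytic orthonormal functions $Y_0,\ldots,Y_m$ on $\partial\Omega$, with $Y_0$ a positive constant, and put
\[
d=\alpha\big(Y_0\mathbf v+\alpha(\mathsf I+\mathsf P)(Y_1,\ldots,Y_m)^T\big).
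\]
For small $\alpha>0$, \eqref{eq:admI} holds, and $\mathsf A^T\mathsf A=\alpha^2\mathbf v\mathbf v^T+\alpha^4(\mathsf I+3\mathsf P)$. Hence $\mathsf P_k=\mathsf P$.

For instance, let $m=5$, let $(3,3,-1,-1,-1)$ span the null space of $\mathsf P$, and let $\mathbf v=(1,1,2,2,2)$. No other vector with at most two nonzero entries has the same image as $\ee_1+\ee_2$. Its weighted $\ell^1$-norm is $2\sqrt{12/21}>1$, whereas $(\ee_3+\ee_4+\ee_5)/3$ has the same image and norm $\sqrt{20/21}$. The question about $2$-sparse recovery in \cite[Remark 4.5]{EN} thus has a negative answer for truncated forward matrices of smooth isotropic media, however far apart the sources are.

\subsection{Example 2: A single measurement}
Let $m=1$ in Problem II, with analytic data. The level sets of $d$ have measure zero, so the fields in Theorem \ref{thm:dual}(a) are the nondecreasing functions of $d$. A smooth scalar conductivity therefore exists if and only if $g>0$ at the global maxima of $d$, $g<0$ at the global minima, and
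\[
\int_{\partial\Omega}g=0,\qquad\int_{\{d>\tau\}}g>0\quad\mbox{for }\min d<\tau<\max d .
\]

This criterion is false in the plane. On the unit circle, $g=\cos\theta$ and $d=\cos^3\theta-\frac14\cos\theta$ satisfy it. A stream function would have the boundary values $\sin\theta$, and hence no critical points \cite{AM}. Its level lines would join the angles $\pi-\theta$ and $\theta$, with $u$ increasing along them. This forces $d(\theta)>d(\pi-\theta)$ for $|\theta|<\pi/2$, which fails near $\pi/2$.

\subsection{Example 3: Spherical harmonics}
Let $\Omega$ be the unit ball in $\RR^3$. We ask that every spherical harmonic $Y$ of degree $l\in\{1,2\}$ produce the current $\lambda_lY$. By averaging over rotations, the kernel in \eqref{eq:admII} can be taken to be a function of $\tau=x\cdot y$. The Funk--Hecke formula gives
\[
\lambda_1=2\pi\int_{-1}^1\kappa(\tau)(1-\tau)\,d\tau,\qquad\lambda_2=3\pi\int_{-1}^1\kappa(\tau)(1-\tau^2)\,d\tau .
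\]
A smooth scalar conductivity with this response thus exists exactly when $0<\lambda_2<3\lambda_1$.

\section{Conclusions}
Under Assumption \ref{ass}, we have determined which finite sets of analytic measurements can be produced by a smooth conductivity. For fixed analytic voltages, the possible analytic currents form a convex cone, and finitely many analytic measurements can never show that a smooth medium is anisotropic. For source identification, ellipticity by itself gives the forward matrix almost no structure. Recovery guarantees for several sources must use quantitative information about the conductivity.

Our proof gives no explicit bound on the contrast of the conductivity, and its constants depend on $m$. It does not characterize complete Dirichlet-to-Neumann maps, or the data which can be produced with a prescribed contrast.

\appendix
\section{Generic boundary layers}\label{app:generic}
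We prove Lemma \ref{lem:generic}. Let $Z$ be the compact manifold of triples $(x,\zeta,c)$, with $x$ on the surface in question and unit vectors $\zeta\in\CC^n$, $c\in\CC^m$. We need that the numbers
\[
\Phi_j=(\zeta\cdot\nabla)^j(c\cdot U)(x),\qquad1\leq j\leq J,
\]
have no common zero on $Z$. Let $F_j$ be the derivative of $\Phi_j$ with respect to the perturbation, taken at zero perturbation.

It suffices to show that $(F_j)_{j\geq1}$ has infinite rank at every point of $Z$. Indeed, compactness then gives $J$ and a finite dimensional space $\mathcal B$ of perturbations, on which the derivative of $(\Phi_j)_{j\leq J}$ has real rank greater than $\dim Z$, throughout a neighbourhood of $\{0\}\times Z$. There the zero set of $(\Phi_j)_{j\leq J}$ is locally contained in a manifold of dimension less than $\dim\mathcal B$. Its projection to $\mathcal B$ has measure zero.

\medskip\noindent{\em Part (a).} We use the linear Cauchy--Kovalevskaya theorem in the following form, see \cite[Section 9.4]{Hor}. If a noncharacteristic problem is holomorphic in a complex ball, its solution exists in a smaller ball which depends only on bounds for the surface and the coefficients. It is bounded there by a constant times the suprema of the right side and the data, and it depends holomorphically on parameters.

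By rescaling, there is a constant $C_0$ with the following consequence for $\Delta-\epsilon$ and small $t$. The derivatives of a solution at $x\in S_t$ are bounded in terms of the right side and the Cauchy data in the complex ball $B$ of radius $C_0t$ around the nearest boundary point $x_0$.

Put $w=c\cdot U^0$. This function is not locally constant anywhere. This follows from analyticity, the connectedness of $\partial\Omega$ and the independence of the $d_i$, together with $\epsilon>0$ in Problem I. The derivative $v$ of $c\cdot U^\beta$ in the direction $\beta$ satisfies
\[
(\Delta-\epsilon)v=-\nabla\beta\cdot\nabla w-\epsilon\beta w,\qquad v=0,\quad\partial_\nu v=-\beta\,c\cdot g\quad\mbox{on }\partial\Omega .
\]
Take $\beta_\tau(y)=e^{\tau\xi\cdot(y-x)}$, with $\xi$ a real unit vector close to $-\nu(x_0)$, and let $\tau\to\infty$. For small $t$, we have $\operatorname{Re}\xi\cdot(y-x)\leq-t/2$ on the complexified boundary in $B$. Fix a small $s_0>0$, independent of $t$, and set
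\[
A_\tau(y)=-\frac12\int_0^{s_0}e^{-\tau s/2}\Big(\partial_\xi w+\frac\epsilon\tau w\Big)(y-s\xi)\,ds .
\]
Then $(\Delta-\epsilon)A_\tau=0$ and
\[
(\tau+2\partial_\xi)A_\tau=-\partial_\xi w-\epsilon w/\tau+O(e^{-\tau s_0/2}).
\]
If $(C_0+1)t<s_0/4$, then $v-\beta_\tau A_\tau$ has an exponentially small right side and exponentially small Cauchy data in $B$. Its derivatives at $x$ are thus exponentially small.

Taylor's formula gives $A_\tau\sim\sum_{l\geq1}\tau^{-l}a_l$, with all derivatives, where
\[
a_1=-\partial_\xi w,\qquad a_l=(-2\partial_\xi)^{l-2}(2\partial_\xi^2w-\epsilon w)\quad(l\geq2).
\]
Suppose that all $a_l(x)$ vanish for all unit vectors $\xi$. Averaging $a_2$ over $\xi$ gives $(2/n-1)\epsilon w(x)=0$, so $\epsilon w(x)=0$. By induction, all derivatives of $w$ of positive order vanish at $x$, which is impossible. Since the $a_l(x)$ are polynomials in $\xi$, we can choose $\xi$ near $-\nu(x_0)$ such that $\xi\cdot\zeta\neq0$ and some $a_l(x)\neq0$.

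Let $k$ be the least value of $i+l$ for which $(\zeta\cdot\nabla)^ia_l(x)\neq0$. Leibniz' rule gives
\[
F_j(\beta_\tau)=(\xi\cdot\zeta)^j\,\tau^{j-k}\Big(\sum_{i<k}\binom ji(\xi\cdot\zeta)^{-i}(\zeta\cdot\nabla)^ia_{k-i}(x)+o(1)\Big).
\]
The sum is a nonzero polynomial in $j$. For large $j$, the $F_j$ thus have different orders of growth in $\tau$, so they are linearly independent.

\medskip\noindent{\em Part (b).} We keep $g$ fixed and add polynomials to $d$. Preserving the balance imposes finitely many linear conditions, which does not affect infinite rank.

Use coordinates $y=(y',y_n)$ centred at $x\in\partial\Omega$, with tangent plane $y_n=0$. Choose a real unit vector $\xi$ such that $\alpha_\pm=\xi\cdot\zeta'\pm\mathrm i\zeta_n$ are not both zero, and an index $i$ with $c_i\neq0$. Add $(\xi\cdot y')^j$ to $d_i$. The resulting change of $U_i^0$ vanishes to order $j$ at $x$. Its leading term is the harmonic polynomial with Cauchy data $((\xi\cdot y')^j,0)$ on the tangent plane, which is $\operatorname{Re}(\xi\cdot y'+\mathrm iy_n)^j$. For this perturbation,
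\[
F_l=0\quad(l<j),\qquad F_j=\tfrac12\,j!\,c_i\,(\alpha_+^j+\alpha_-^j).
\]
The last number is nonzero for infinitely many $j$, so the rank is infinite. \qed

\section{Approximation of the wires}\label{app:wires}
We prove Lemma \ref{lem:wires}.

\medskip\noindent{\em Compactness.} Consider all families of bounded, uniformly positive conductivities on $D$ of the form $\varsigma+\sum p_j\varsigma_j$, with $|\varsigma_j|\leq\varsigma$, which equal $\sigma_0$ in the strip $\varrho<7t/2$. Boundary values on $\Gamma$ have extensions supported in this strip. By the Lax--Milgram lemma in the energy norm, the responses are holomorphic for complex $\|p\|_1<1/2$, with a bound independent of the family. Here we use that $\epsilon>0$ when $\phi\neq0$.

The difference of two solutions with the same values on $\Gamma$, for any two such conductivities, solves $L_0w=0$ in the strip and vanishes on $\Gamma$. By elliptic regularity, the differences $\Lambda-\Lambda'$ are uniformly bounded from $H^{1/2}(\Gamma)$ to $H^1(\Gamma)$. In the same way, the $\ell$ are bounded in $H^1(\Gamma)$. Since the operators are symmetric, the responses are precompact in norm. By Montel's theorem, the families of responses are precompact in $C^2$ on $\|p\|_1\leq1/4$. It is therefore enough to prove convergence of the minimal energies, up to constants, for each real $p$ and each smooth boundary value $v$.

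\medskip\noindent{\em Construction.} Take a maximal $\lambda$-separated set $\{x_a\}\subset S_{4t}$ and the associated Voronoi partition $\{X_a\}$ of $S_{4t}$. Let $B_a$ be the ball of radius $\lambda/8$ around $x_a$. In Problem I, add the balls $B_0,\ldots,B_m$ to this list, with $X_a=\{a\}$.

Join each pair of balls by a thin smooth tube in $\{\varrho>4t\}$, which meets the two spheres transversally and avoids all other balls. Since $n\geq3$, the tubes can be given disjoint closures. We take their total volume to be at most $\lambda$. Give the tube from $B_a$ to $B_b$ the constant conductivity for which its conductance, with insulated side, is
\[
c_{ab}=\iint_{X_a\times X_b}\kappa_p .
\]
Use the conductivity $1/\gamma$ in the balls, $\gamma$ in the rest of $\{\varrho>4t\}$, and $\sigma_0$ elsewhere. Finally, mollify outside the strip, using a cutoff. All these families are of the type considered above.

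\medskip\noindent{\em Limits.} As the mollification is removed, the minimal energies converge, by bounded pointwise convergence of the conductivities.

Next let $\gamma\to0$. The union of the balls, the tubes and $\{3t<\varrho<4t\}$ is a Lipschitz domain. The minima converge to the minimum of the energy on this domain over functions which are constant on each ball, plus a constant from minimizing $\frac\epsilon2|w|^2-\phi\cdot w$ pointwise on the rest of $D$. The lower bound follows from weak lower semicontinuity. The upper bound follows by extension, with an extension which in Problem I is close to $\phi/\epsilon$ in $L^2$.

Finally let $\lambda\to0$. A smooth competitor $w$ in \eqref{eq:energy} can be made equal to $w(x_a)$ on each small ball, by a change with bounded gradient on a set of volume $O(\lambda)$. Using the equilibrium potentials in the tubes, we obtain the tube energy
\[
\frac12\sum_{a<b}c_{ab}|w_a-w_b|^2+o(1),
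\]
where $w_a$ is the value on $B_a$. This tends to the double integral in \eqref{eq:energy}, which proves the upper bound.

For the lower bound, the minimizers $w^\lambda$ are bounded in $H^1(\{3t<\varrho<4t\})$, and their values on $B_0,\ldots,B_m$ are bounded. The scaled trace and Poincar\'e inequalities give
\[
\sum_a\int_{X_a\cap S_{4t}}|w^\lambda-w_a^\lambda|^2\leq C\lambda\int_{3t<\varrho<4t}|\nabla w^\lambda|^2 .
\]
Along a weakly convergent subsequence, the step functions with values $w_a^\lambda$ therefore converge in $L^2(X)$ to the limit function on $X$. Each tube has conduction energy at least $\frac12c_{ab}|w_a^\lambda-w_b^\lambda|^2$, and the zero order terms in the tubes and the small balls are bounded below by $-C\lambda$. Lower semicontinuity gives \eqref{eq:energy}, up to the same additive constant as in the upper bound.

Since $\gamma$ can be taken arbitrarily small, the maxima of the conductivities can be made arbitrarily large. \qed

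\end{document}
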